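\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ctrl}{\mathsf{switch}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}\ }

\begin{document}
\title{A Short Proof of the Reach-While-Stay Theorem for
Lyapunov-Based Switched Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ravanbakhsh and Sankaranarayanan derived a two-threshold switching law
from a control Lyapunov function (CLF), for polynomial plants with
finitely many modes and compact safe and goal sets. They proved that
every trace starting in the region of the CLF reaches the goal safely,
with no Zeno behavior on the way. We give a simpler proof. It uses no
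dwell-time estimate, no second Lie derivative and no separate invariance
argument. One inequality provides a finite stopping time and a limit
state, and the theorem is read off at that state. The proof needs only
continuous vector fields and a continuously differentiable CLF. The
minimum dwell time theorem is recovered separately in a few lines.
\end{abstract}

\section{Introduction}

This paper revisits the correctness proof of a switching controller for
\emph{Reach-While-Stay} (RWS) properties. Such a property requires the
state to arrive in a goal set $G$ without first leaving a safe set $S$.
Ravanbakhsh and Sankaranarayanan~\cite{RS15} reduce the design of the
controller to the search for a control Lyapunov function (CLF) $V$. Their
controller abandons a mode when $V$ decreases too slowly, and selects one
in which $V$ decreases faster by a fixed factor. The reduction rests on
their Theorem~2: for a polynomial plant with finitely many modes and
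compact $S$ and $G$, the closed loop satisfies RWS from a sublevel region
$W$ of $V$, and its switches do not accumulate before $G$ is reached.

Their proof has three stages. A bound on the second Lie derivative of $V$
yields a minimum dwell time. An analysis of the boundary of $W$ shows
that traces cannot escape. Finally, the dwell time makes time diverge, so
that $V$ would be unbounded along a trace that avoids $G$.

Our approach bounds the time first. We follow a trace for as long as it
exists and lies in the open set $\intr(S)\setminus G$. Whether or not the
trace is Zeno, $V$ falls at a fixed rate during this period. The period
is therefore finite, and the state converges to a point $\vz\in W$.
Infinitely many switches would put one Lie derivative at $\vz$ on both
sides of the gap between the two thresholds. So the trace does arrive at
$\vz$, and the only remaining reason for the period to end is that
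$\vz\in G$.

The contributions are as follows. (A) We prove
\cite[Theorem~2]{RS15} by this single argument, with no auxiliary lemma.
(B) The same argument covers continuous vector fields and $C^1$ CLFs, and
shows that a trace cannot get stuck before the goal. (C) For
completeness, we also prove the dwell-time theorem
\cite[Theorem~1]{RS15}, on which correctness no longer depends. The
procedure of~\cite{RS15} for finding a CLF is a separate matter and is
not treated here.

\subsection{Related Work}

\runin{Control Certificates:}
Later papers by the same authors keep the second-derivative route to a
dwell time, both for asymptotic stability~\cite{RS15b} and for other RWS
certificates~\cite{RS17}. The most compact version that we know is
\cite[Lemma~1 and Theorem~1]{RS17}, which has the same three stages.
Verdier and Mazo~\cite[Theorem~1]{VM18} prove RWS in one paragraph for a
periodically sampled controller. However, their certificate assumes
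decrease over a whole sampling period, so the question of Zeno behavior
does not arise. Han et al.~\cite{HMS21} certify ``until'' formulas for
general hybrid systems through invariance and finite-time attractivity.
The Lyapunov decrease inequality that we use is the standard one found in
these works.

\runin{Fast Switches:}
The switching law is a form of hysteresis, and it is classical that
hysteresis and continuity together prevent
chattering~\cite{MMG92,HLM03,Lib03}. Sanfelice et al.~\cite{SGT07} have a
general result of this kind, for bounded solutions of regular hybrid
systems whose jumps land outside the jump set. Our proof of
Theorem~\ref{thm:dwell} is this familiar reasoning.

\runin{Limit States:}
Zhang et al.~\cite{ZJLS01} study Zeno executions through their limit
sets. Passing to the limit at the end of a maximal solution is also the
textbook way to continue solutions of ODEs~\cite[Ch.~II]{Har64}. We claim
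none of these ingredients as new. What we add is their arrangement, in
which one stopping time and one limit state replace all three stages. The
only result that we import is local existence: a continuous vector field
on $\reals^n$ has a solution from every point for some positive
time~\cite[Ch.~II]{Har64}.

\section{Preliminaries}

We write $\intr(S)$ and $\partial S$ for the interior and boundary of
$S\subseteq\reals^n$, and $q^-(t)$ for the left limit of a function $q$
at $t$.

\runin{System Model:}
A \emph{plant} consists of a finite set $Q$ of modes and a continuous
vector field $f_q:\reals^n\to\reals^n$ for each $q\in Q$. This includes
the polynomial plants of~\cite{RS15}. A \emph{controller} is a function
$\ctrl:Q\times\reals^n\to Q$.

\begin{definition}[Trace]\label{def:trace}
A \emph{trace} is a map $t\mapsto(q(t),\vx(t))$ on an interval
$J\subseteq[0,\infty)$ containing $0$. The state $\vx$ is continuous. The
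mode $q$ is right-continuous and has finitely many jumps, called
\emph{switching times}, in each compact subinterval of $J$. Moreover:
\begin{itemize}
\item[T1.] $\dot{\vx}(t)=f_{q(t)}(\vx(t))$ between switching times;
\item[T2.] $q(t)=\ctrl(q^-(t),\vx(t))$ at each switching time;
\item[T3.] $q(t)=\ctrl(q(t),\vx(t))$ for all $t\in J$.
\end{itemize}
A trace is \emph{maximal} if it cannot be extended to a longer interval.
\end{definition}

Condition T3 says that no requested switch is left pending. It is
implicit in~\cite{RS15}, and without it a trace could ignore the
controller altogether.

The definition does not assume away Zeno behavior. A maximal trace may
have $J=[0,T)$ with $T<\infty$ and switching times accumulating at $T$.
It may also end because it blows up or gets stuck. The traces
of~\cite{RS15} are defined for all $t\ge0$. Each of them, cut off just
before the first accumulation of switches if there is one, is a maximal
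trace in our sense. Our results therefore apply to them.

\runin{Specification:}
Fix compact sets $S$ (safe), $G$ (goal) and $I\subseteq\intr(S)$
(initial).

\begin{definition}[Reach While Stay]
The closed loop satisfies RWS w.r.t.\ $(W,G,S)$ if every maximal trace
with $\vx(0)\in W$ has a time $\tau\in J$ such that $\vx(\tau)\in G$ and
$\vx(t)\in S$ for $0\le t\le\tau$.
\end{definition}

\section{Reach-While-Stay from a Lyapunov Function}

We first recall the certificate and the controller of~\cite{RS15}, and
then state the two theorems. Their proofs are in the appendix.

\subsection{Control Lyapunov Function}

For a $C^1$ function $V:\reals^n\to\reals$, let
$\dot V_q(\vx)=\nabla V(\vx)\cdot f_q(\vx)$. Each $\dot V_q$ is
continuous.

\begin{definition}[Control Lyapunov Function]
A $C^1$ function $V$ is a \emph{CLF} w.r.t.\ $(I,G,S)$ if, for some
$\beta\in\reals$ and $\epsilon>0$,
\begin{align}
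V(\vx)&>\beta &&\text{on }\partial S\setminus G,\label{eq:barrier}\\
V(\vx)&<\beta &&\text{on }I\setminus G,\label{eq:init}\\
\min_{q\in Q}\dot V_q(\vx)&<-\epsilon &&\text{on }S\setminus G.
\label{eq:descent}
\end{align}
Its \emph{region} is $W=\{\vx\in S\mid V(\vx)\le\beta\}$.
\end{definition}

Condition~\eqref{eq:init} serves only to place $I\setminus G$ inside $W$.

\runin{Switching Strategy:}
Fix $\lambda>1$. We consider any controller of the form
\begin{equation}\label{eq:ctrl}
\ctrl(q,\vx)=
\begin{cases}
\hat q & \text{if }\vx\in S\setminus G,\ \dot V_q(\vx)\ge-\epsilon/\lambda,\\
q & \text{otherwise,}
\end{cases}
\end{equation}
where $\hat q=\hat q(q,\vx)$ is a mode with
$\dot V_{\hat q}(\vx)<-\epsilon$. One exists by~\eqref{eq:descent}, and
the choice may be arbitrary. Since $-\epsilon<-\epsilon/\lambda$, the
mode $\hat q$ differs from $q$ and is itself retained at $\vx$. In
particular, a pair $(\ctrl(q,\vx),\vx)$ always satisfies T3.

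In both theorems, the plant has finitely many continuous vector fields,
$S$ and $G$ are compact, $V$ is a CLF with region $W$, and the controller
has the form~\eqref{eq:ctrl}. The numbering agrees with~\cite{RS15}.

\begin{theorem}\label{thm:dwell}
For each mode $p$ there is a $\delta_p>0$ with the following property.
Suppose that a trace has $q(T)=p$ and $\dot V_p(\vx(T))<-\epsilon$, and
lies in $S$ during $[T,T+h]$, where $0\le h\le\delta_p$. Then
$\dot V_p(\vx(t))<-\epsilon/\lambda$ and $q(t)=p$ for all
$t\in[T,T+h]$.
\end{theorem}

The next statement is the main theorem. Its proof does not use
Theorem~\ref{thm:dwell}.

\begin{theorem}\label{thm:rws}
Every maximal trace with $\vx(0)\in W$ is defined on a compact interval
$[0,\tau]$ such that:
\begin{enumerate}
\item $\vx(t)\in W$ for $0\le t\le\tau$, and $\vx(\tau)\in G$;
\item only finitely many switches occur in $[0,\tau]$.
\end{enumerate}
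Thus the closed loop satisfies RWS w.r.t.\ $(W,G,S)$, and its traces from
$W$ are time divergent (non-Zeno) up to their arrival in $G$.
\end{theorem}

\section{Comparison and Discussion}

\runin{What Is Removed:}
Table~\ref{tab:compare} lists the stages of the proofs
in~\cite{RS15,RS17} and what takes their place. The dwell time was needed
there to ensure that time diverges, so that $V$ could be driven to
$-\infty$. However, the decrease inequality holds on Zeno traces too.
Applying it first leaves just one instant, $\tau$, at which the trace
could become unsafe, become Zeno or cease to exist.

\begin{table}[t]
\caption{The earlier stages and their replacements}
\label{tab:compare}
\centering
\begin{tabular}{|p{0.45\columnwidth}|p{0.42\columnwidth}|}
\hline
\textbf{In \cite{RS15,RS17}} & \textbf{Here}\\
\hline
Dwell-time lemma: bound the second Lie derivative and integrate it up to
a first threshold crossing
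& Continuity of $\dot V_p$ at the single point $\vz$\\
\hline
Invariance: examine the motion of a trace at a boundary point
& The set inclusion~\eqref{eq:incl}\\
\hline
Reachability: combine time divergence and invariance with the decrease of
$V$
& The decrease~\eqref{eq:decrease} alone, which gives both $\tau<\infty$
and $\vx(t)\in W$\\
\hline
\end{tabular}
\end{table}

\runin{No Hidden Dwell Time:}
The proof of Theorem~\ref{thm:rws} uses compactness only through three
facts: $S$ and $G$ are closed, $V$ is bounded below on $S$, and the $f_q$
are bounded on $S$. Under these weaker assumptions
Theorem~\ref{thm:dwell} is false, so the proof does not contain it in
disguise.

For an example, use coordinates $(u,v,w)$ on $\reals^3$, and let
\begin{gather*}
f_\pm=(\pm1,-1,0),\qquad V=v+u^2w^2,\\
S=\{v\ge0\},\qquad G=\{v=0\},
\end{gather*}
with $\beta=2$, $\epsilon=1/2$ and $\lambda=2$. Here
$\partial S\setminus G$ is empty and $\dot V_\pm=-1\pm2uw^2$, so
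\eqref{eq:barrier} and~\eqref{eq:descent} hold. A trace from
$(0,1,w)\in W$ with $w\ge2$ reaches $G$ at time $1$. Meanwhile $u$
shuttles between $\pm3/(8w^2)$. Consecutive switches are thus $3/(4w^2)$
apart, which tends to $0$ as $w\to\infty$.

\runin{Explicit Dwell Time:}
An implementation may need a numerical value for $\delta_p$. For
polynomial data, suppose that $\nabla\dot V_p\cdot f_p\le\epsilon_1$ on
$S\setminus G$, where $\epsilon_1>0$. By the mean value theorem, a trace
in mode $p$ and in $S\setminus G$ needs more than
$(\lambda-1)\epsilon/(\lambda\epsilon_1)$ time units to raise $\dot V_p$
from below $-\epsilon$ to $-\epsilon/\lambda$. This is the computation
of~\cite{RS15}, and we do not claim to simplify it.

\section{Conclusion}

We have reproved the RWS theorem of~\cite{RS15} from one inequality and
one limit state. For finitely many modes and compact safe and goal sets,
the controller is correct whenever the vector fields are continuous and
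the CLF is $C^1$. Second derivatives remain useful for computing a dwell
time, but they play no part in correctness.

\appendices
\section{Proofs}

\runin{Proof of Theorem~\ref{thm:dwell}:}
Let $M>0$ bound every $\|f_q\|$ on $S$. By uniform continuity, there is
an $r>0$ such that $\dot V_p$ differs by at most
$\epsilon-\epsilon/\lambda$ at any two points of $S$ within distance $r$.
Put $\delta_p=r/M$. For $t\in[T,T+h]$ we have $\|\vx(t)-\vx(T)\|\le r$,
and hence $\dot V_p(\vx(t))<-\epsilon/\lambda$. By T2
and~\eqref{eq:ctrl}, the mode $p$ cannot be left at such a time.
\hfill$\blacksquare$

\runin{Proof of Theorem~\ref{thm:rws}:}
The set $U=\intr(S)\setminus G$ is open, and~\eqref{eq:barrier} says that
\begin{equation}\label{eq:incl}
W\setminus U\subseteq G.
\end{equation}
If $\vx(0)\notin U$, take $\tau=0$. So assume $\vx(0)\in U$.

Whenever $\vx(t)\in U$, condition T3 and~\eqref{eq:ctrl} give
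\begin{equation}\label{eq:rate}
\dot V_{q(t)}(\vx(t))<-\epsilon/\lambda .
\end{equation}
The controller then retains $q(t)$ at all nearby states, so by local
existence a maximal trace does not end at $t$. Since $U$ is open, the
longest initial interval on which the trace is defined and lies in $U$
therefore has the form $[0,\tau)$, with $0<\tau\le\infty$.
Integrating~\eqref{eq:rate} gives
\begin{equation}\label{eq:decrease}
\inf_S V\le V(\vx(t))\le\beta-\epsilon t/\lambda
\qquad(0\le t<\tau).
\end{equation}
Hence $\tau<\infty$, and $\vx(t)\in W$ for $t<\tau$. The $f_q$ are
bounded on $S$, so $\vx(t)$ has a limit $\vz$ as $t\uparrow\tau$. As $W$
is closed, $\vz\in W$.

Suppose that $[0,\tau)$ contains infinitely many switching times
$t_1<t_2<\cdots$. They tend to $\tau$. Since $Q$ is finite, one mode $p$
is entered at $t_k$ and left at $t_{k+1}$ for infinitely many $k$. For
these $k$, condition T2 and~\eqref{eq:ctrl} give
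\[
\dot V_p(\vx(t_k))<-\epsilon,\qquad
\dot V_p(\vx(t_{k+1}))\ge-\epsilon/\lambda .
\]
In the limit, $-\epsilon/\lambda\le\dot V_p(\vz)\le-\epsilon$, which
contradicts $\lambda>1$.

So there are finitely many switches, and $q^-(\tau)$ exists. The maximal
trace is defined at $\tau$, since otherwise the value
$(\ctrl(q^-(\tau),\vz),\vz)$ would extend it. Thus $\vx(\tau)=\vz$, and
$\vz\notin U$ by the choice of $\tau$. By~\eqref{eq:incl}, $\vz\in G$.
\hfill$\blacksquare$

\end{document}
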